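\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Proof of the PAC-Learnability Dichotomy\\ for Server-Assisted Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning, some clients may never contribute to training. Yang et al.\ (2024) showed that this destroys PAC-learnability, and that a server-side dataset restores it, at a fast rate, under noise and relatedness conditions. Their positive result quotes the fast rate of empirical risk minimization over VC classes, which is where its difficulty lies. We give short proofs of both results, including that rate. The main step is to symmetrize a product of affine factors in place of an exponential. The two averaging steps of the ghost-sample method then become identities. Besides Sauer's bound on the growth function, we need only Markov's inequality and elementary estimates such as $e^{-s}\le 1-s+s^2$. No assumption is added, and all constants are explicit.
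\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains one model on data held by many clients. If some clients never take part, the training data need not resemble the population. Server-assisted FL (SA-FL) responds by giving the server a small sample from the population. Yang, Qiu, Khanduri, Fang and Liu~\cite{Y} gave this practice a statistical basis. Their main result has two halves. Conventional FL is not PAC-learnable under incomplete participation (their Theorem~1), whereas in SA-FL, empirical risk minimization (ERM) on the pooled data converges at a fast rate (their Theorem~2).

Their proof of the negative half combines a Chernoff bound, an average over two targets and a reverse Markov inequality. This suggests a first question:

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{(Q1)}: Can a target that defeats the learner be written down directly?}}
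\end{center}

Their proof of the positive half takes four lines, because the fast rate of ERM is quoted as an auxiliary lemma. A simpler proof must therefore simplify the proof of that rate:

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{(Q2)}: Can the SA-FL bound be proved with no tail inequality other than Markov's?}}
\end{center}

Both answers are yes. Our contributions, numbered to match the theorems of~\cite{Y}, are the following.

\begin{itemize}
\item We prove the impossibility theorem in one paragraph. The error bound improves from $(1-\omega)/8$ to $(1-\omega)/2$, where $\omega$ is the participating fraction, and the probability improves from $1/20$ to $1/2$ (Theorem~\ref{thm:lower}).

\item We prove the SA-FL generalization bound from first principles, for all noise and relatedness exponents (Theorem~\ref{thm:upper}). This is our principal contribution. The argument bounds a single expectation from above and from below.

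\item The same argument gives the comparison with training on the server's data alone (Theorem~\ref{thm:server}).
\end{itemize}

The optimization results of~\cite{Y} (their Theorems~4 and~5) are separate from this dichotomy and are not reproved here; see Appendix~\ref{app:disc}.

\section{Related Work}

We discuss the earlier proofs of each half, and then the sources of our method.

\medskip\noindent
\textbf{1) Two-Point Lower Bounds:}
Hiding a point on which two concepts differ is a classical device~\cite{BEHW,KL,BEK}. The proof in~\cite{Y} follows its use in~\cite{BEK,KFAL}. We keep the construction of~\cite{Y} and shorten the analysis. As in the two-point sample complexity bound of~\cite{BEHW}, we choose the target after running the learner on a constant sample.

\medskip\noindent
\textbf{2) Fast Rates for ERM:}
The rate quoted in~\cite{Y} is due to~\cite{MN,K}, whose proofs use Talagrand-type concentration and localization. It also follows from the variance-sensitive inequality of Vapnik and Chervonenkis; see~\cite[Lemma~1]{HK19}. Portier~\cite{P} derives relative deviation inequalities from Jensen's inequality and a sub-Gaussian bound for random signs. Zhivotovskiy and Hanneke~\cite{ZH} treat bounded noise through shifted and offset processes, and Hanneke and Kpotufe~\cite{HK22} treat non-identically distributed samples.

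The shortest route we know, and the closest to ours, symmetrizes an exponential moment. Gr\"unwald, Steinke and Zakynthinou~\cite[Lemma~1]{GSZ} base it on the two-variable inequality
\begin{equation}\label{eq:gsz}
\tfrac12 e^{\eta(r-s)-C\eta^2r^2}+\tfrac12 e^{\eta(s-r)-C\eta^2s^2}\le 1
\qquad(|r|,|s|\le1,\ \eta>0\text{ small}),
\end{equation}
which they deduce from the ``un-expected'' Bernstein inequality. Li, Han and Jun~\cite[Lemma~21]{LHJ} likewise obtain a uniform Bernstein inequality from a two-variable inequality, a ghost sample and Jensen's inequality. Both papers address more general settings than ours. Even for VC classes, however, this route needs one estimate to average over swaps and another to remove the ghost sample. Our proof needs neither estimate.

\medskip\noindent
\textbf{3) Borrowed Ingredients:}
Counting labellings on a doubled sample is due to Vapnik and Chervonenkis~\cite{VC}. Products of the form $\prod_i(1+\phi(Z_i')-\phi(Z_i))$ are the wealth processes of two-sample testing by betting~\cite{SR}. In tests of symmetry, factors of the form ``one plus an odd function'' are known to improve on exponential ones~\cite{RRLK}. The correction $u-u^2$ is familiar from second-order regret bounds~\cite{CMS}. What we add is the observation that these ingredients together give the fast rate directly.

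\section{PAC-Learnability with and without Server Assistance}

Let $\cH$ be a class of maps from $\mathcal X$ to a two-element label set $\mathcal Y$, and let $\ell:\mathcal Y^2\to[0,1]$ be a loss, such as the zero-one loss. As is customary, suprema and unions over subsets of $\cH$ are taken to be measurable.

\begin{defn}[Errors]
For a distribution $\mu$ on $\mathcal X\times\mathcal Y$, put $\cR_\mu(h)=\E_\mu\,\ell(h(x),y)$. Let $h_\mu^*$ minimize $\cR_\mu$ over $\cH$, and put $\varepsilon_\mu(h)=\cR_\mu(h)-\cR_\mu(h_\mu^*)$. We write $\hat\cR_S(h)$ for the average loss on a sample $S$, and $\mu(h\ne h')$ for the probability that $h(x)\neq h'(x)$.
\end{defn}

\begin{defn}[Non-Trivial Class]
The class $\cH$ is non-trivial if there are $f_1,f_2\in\cH$ and $x_1,x_2\in\mathcal X$ with $f_1(x_1)=f_2(x_1)$ and $f_1(x_2)\ne f_2(x_2)$.
\end{defn}

\subsection{Conventional Federated Learning}

There are $M$ clients with $n\geq1$ examples each, and the system has capacity $\omega=m/M<1$. We use the model in which the result is proved in~\cite{Y}. The full dataset $S$ consists of $Mn$ i.i.d.\ examples from $P$, and a participation process $\mathcal F$ passes $mn$ of them to the learner. In this subsection the loss is zero-one.

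\begin{theorem}[Impossibility]\label{thm:lower}
Let $\cH$ be non-trivial, and let $\mathcal L:(\mathcal X\times\mathcal Y)^{mn}\to\cH$ be any learner. There are a participation process $\mathcal F$ of capacity $\omega$, a target $f\in\cH$ and a distribution $P$ with $\cR_P(f)=0$ such that
\[
\mathbb P_{S\sim P^{Mn}}\Big[\cR_P\big(\mathcal L(\mathcal F(S))\big)\ge\frac{1-\omega}{2}\Big]\ge\frac12 .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Run the learner on copies of $x_1$, and choose the target that contradicts its answer at $x_2$. Give $x_2$ so little mass that, at least half of the time, $\mathcal F$ can withhold every copy of it. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

The bound does not depend on $n$, so more data per client cannot restore learnability. Appendix~\ref{app:lower} also covers the variant in which clients have their own distributions and a fixed set of whole clients is absent.

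\subsection{Server-Assisted Federated Learning}

The server now holds an i.i.d.\ sample $T$ of size $n_T$ from $P$, and the participating clients supply $n_S$ examples from a distribution $D$. Let $S_Q$ be the pooled sample, of size $N=n_T+n_S$, and let $\hat h_Q^*$ be any minimizer of $\hat\cR_{S_Q}$ over $\cH$. In~\cite{Y}, $S_Q$ is treated as an i.i.d.\ sample from a mixture $Q$ of $P$ and $D$. We cover this model, and also the one in which the two sample sizes are fixed. The assumptions are those of~\cite{Y}.

\begin{assum}[Noise Condition]\label{as:noise}
For $\mu\in\{P,Q\}$, the minimizer $h_\mu^*$ exists, and there are $\alpha_\mu>0$ and $\beta_\mu\in[0,1]$ with $\mu(h\ne h_\mu^*)\le\alpha_\mu\,\varepsilon_\mu(h)^{\beta_\mu}$ for all $h\in\cH$.
\end{assum}

\begin{assum}[Positive Relatedness]\label{as:rel}
There are $\alpha,\beta\ge0$ with $|\varepsilon_P(h)-\varepsilon_Q(h)|\le\alpha\,\varepsilon_Q(h)^\beta$ for all $h\in\cH$.
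\end{assum}

Enlarging $\alpha_\mu$ preserves Assumption~\ref{as:noise}, so we take $\alpha_P,\alpha_Q\ge1$. Let $1\le d<\infty$ be the VC dimension of $\cH$. We consider sample sizes $k\ge d$, since the rates are trivial otherwise, and put
\[
A(k,\delta)=\frac{d\log(2ek/d)+\log(1/\delta)}{k},\qquad \delta\in(0,1).
\]
Let $\Pi(k)$ be the largest number of labellings that $\cH$ induces on $k$ points. The one result we quote is Sauer's bound~\cite{S,BEHW}: $\Pi(k)\le(ek/d)^d$ for $k\ge d$. It serves only to express $\Pi$ in terms of $d$, through
\begin{equation}\label{eq:sauer}
\Pi(2k)\,e^{-kA(k,\delta)}\le\delta .
\end{equation}

\begin{theorem}[Generalization Bound for SA-FL]\label{thm:upper}
Let Assumptions~\ref{as:noise} and~\ref{as:rel} hold, and let $S_Q\sim Q^N$. With probability at least $1-\delta$,
\[
\varepsilon_P(\hat h_Q^*)\le\big(5\alpha_QA(N,\delta)\big)^{\frac1{2-\beta_Q}}
+\alpha\big(5\alpha_QA(N,\delta)\big)^{\frac{\beta}{2-\beta_Q}} .
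\]
If instead $S_Q\sim P^{n_T}\otimes D^{n_S}$ and $Q=(n_TP+n_SD)/N$, the same holds with $10$ in place of $5$.
\end{theorem}

The right-hand side is $\widetilde{\mathcal O}\big((d/N)^{1/(2-\beta_Q)}+(d/N)^{\beta/(2-\beta_Q)}\big)$, which is the bound of~\cite[Theorem~2]{Y}.

\begin{proof}[Proof Sketch]
Let $u_h$ be a small multiple of the loss of $h$ minus that of $h_Q^*$, and put $\phi_h=u_h-u_h^2$. For the sample $(Z_i)$ and an independent copy $(Z_i')$, consider
\[
W_h=\prod_{i=1}^N\big(1+\phi_h(Z_i')-\phi_h(Z_i)\big).
\]
Its average over the swaps $Z_i\leftrightarrow Z_i'$ is exactly $1$, so $\E\max_hW_h\le\Pi(2N)$. If a poor hypothesis $h$ fits the sample as well as $h_Q^*$ does, then the mean of $W_h$ over $(Z_i')$ is exponentially large. Such samples must therefore be rare. The full proof is in Appendix~\ref{app:upper}.
\end{proof}

The same argument, applied to the server's sample, needs no relatedness condition.

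\begin{theorem}[Comparison with Centralized Learning]\label{thm:server}
Under Assumption~\ref{as:noise}, with probability at least $1-\delta$, every $h\in\cH$ with $\hat\cR_T(h)\le\hat\cR_T(h_Q^*)$ satisfies
\[
\varepsilon_P(h)\le2\,\varepsilon_P(h_Q^*)+\big(15\alpha_PA(n_T,\delta)\big)^{\frac1{2-\beta_P}} .
\]
\end{theorem}

Theorem~3 of~\cite{Y} assumes that $h=\hat h_Q^*$ meets this empirical condition and that $\varepsilon_P(h_Q^*)=\mathcal O(A(n_T,\delta))$. Its rate $\widetilde{\mathcal O}\big((d/n_T)^{1/(2-\beta_P)}\big)$ follows, since errors are at most $1$ and $A\le A^{1/(2-\beta_P)}$ for $A\le1$.

\begin{rem}
The usual obstacle to a fast rate is that symmetrization produces the empirical second moment of $u_h$, while the noise condition controls only the true one. In $W_h$ the square enters with a plus sign on the real sample, where it pays for the error in linearizing the exponential. It enters with a minus sign only on the ghost sample, where it is integrated exactly. No empirical variance has to be estimated.
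\end{rem}

\section{Conclusion}

Both halves of the learnability dichotomy of~\cite{Y} have short, self-contained proofs. The negative half needs the learner's output on a single input. The positive half needs a single product, whose averages over swaps and over the ghost sample are computed exactly.

\appendix
\section{Proofs}

\subsection{The Impossibility Theorem}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h_0$ be the output of $\mathcal L$ on $mn$ copies of $z_1=(x_1,f_1(x_1))$. Choose $f\in\{f_1,f_2\}$ with $f(x_2)\ne h_0(x_2)$. Let $P$ put mass $(1-\omega)/2$ on $z_2=(x_2,f(x_2))$ and the rest on $z_1$. Then $\cR_P(f)=0$ and $\cR_P(h_0)\ge(1-\omega)/2$. Let $\mathcal F$ select $mn$ examples, taking copies of $z_1$ first. The expected number of copies of $z_2$ in $S$ is $(M-m)n/2$. By Markov's inequality, with probability at least $1/2$ there are at most $(M-m)n$ of them. In that case $\mathcal F(S)$ consists of $mn$ copies of $z_1$, and the learner returns $h_0$.
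\end{proof}

For the variant with whole clients absent, give the $m$ participants the point mass at $z_1$ and the other clients the point mass at $z_2$. The learner then always returns $h_0$, whose error under the average of the $M$ client distributions is at least $1-\omega$.

\subsection{The Bounds for SA-FL}\label{app:upper}

\begin{lemma}\label{lem:main}
Let $S=(Z_1,\dots,Z_k)$ be i.i.d.\ from $\mu$. Fix $h_0\in\cH$, $a\ge1$, $b\in[0,1]$ and $t\ge(5aA(k,\delta))^{1/(2-b)}$. Write $\Delta(h)=\cR_\mu(h)-\cR_\mu(h_0)$, and call $h\in\cH$ \emph{bad} if
\[
\Delta(h)\ge t\qquad\text{and}\qquad\mu(h\ne h_0)\le a\,\Delta(h)^b .
\]
Then the event $B$ that some bad $h$ satisfies $\hat\cR_S(h)\le\hat\cR_S(h_0)$ has probability at most $\delta$.
\end{lemma}

\begin{proof}
Since $\Delta\le1$, we may assume $t\le1$. Put $\lambda=t^{1-b}/(2a)\le\frac12$ and $c=1+\lambda t/2\le\frac54$, and define
\[
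u_h(x,y)=\lambda\big[\ell(h(x),y)-\ell(h_0(x),y)\big],\qquad\phi_h=u_h-u_h^2 .
\]
As $|u_h|\le\frac12$, the values of $\phi_h$ lie in $[-\frac34,\frac14]$. Hence, for an independent copy $(Z_1',\dots,Z_k')$ of $S$,
\[
W_h=\prod_{i=1}^k\big(1+\phi_h(Z_i')-\phi_h(Z_i)\big)\ge0 .
\]

\emph{Upper bound.} Fix the $2k$ points. Swapping $Z_i$ with $Z_i'$ changes the $i$-th factor from $1+v$ to $1-v$, so the average of $W_h$ over all $2^k$ sets of swaps is $1$. Choose one hypothesis for each labelling that $\cH$ induces on the $2k$ points. After any set of swaps, $\max_hW_h$ is at most the sum of $W_h$ over these representatives, so its average over swaps is at most $\Pi(2k)$. Swaps preserve the joint law of the points. Therefore
\[
\E\max_hW_h\le\Pi(2k).
\]

\emph{Lower bound.} Fix $S\in B$ and a bad $h$ that witnesses $B$. Write $\Delta=\Delta(h)$ and $u_i=u_h(Z_i)$, so that $\sum_iu_i\le0$. Since $\lambda a\Delta^b=t^{1-b}\Delta^b/2\le\Delta/2$,
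\[
\E_\mu\phi_h\ge\lambda\Delta-\lambda^2\mu(h\ne h_0)\ge\lambda\Delta/2\ge c-1 .
\]
The inequality $1-s+s^2\ge e^{-s}$ holds for $|s|\le1$. With $s=u_i/c$ it gives $c-u_i+u_i^2\ge c(1-s+s^2)\ge ce^{-u_i/c}$. The $Z_i'$ are independent, so
\[
\E[W_h\mid S]=\prod_{i=1}^k\big(1+\E_\mu\phi_h-u_i+u_i^2\big)\ge\prod_{i=1}^kce^{-u_i/c}\ge c^k .
\]

The two bounds give $c^k\,\mathbb P(B)\le\Pi(2k)$. Finally, $\log c\ge(c-1)/c\ge t^{2-b}/(5a)\ge A(k,\delta)$, so $\mathbb P(B)\le\delta$ by~\eqref{eq:sauer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:main} to $S_Q$ with $\mu=Q$, $h_0=h_Q^*$, $(a,b)=(\alpha_Q,\beta_Q)$ and $t=(5\alpha_QA(N,\delta))^{1/(2-\beta_Q)}$. By Assumption~\ref{as:noise}, every $h$ with $\varepsilon_Q(h)\ge t$ is bad. Outside $B$ we therefore have $\varepsilon_Q(\hat h_Q^*)<t$, and Assumption~\ref{as:rel} gives $\varepsilon_P(\hat h_Q^*)\le t+\alpha t^\beta$.

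Fixed sample sizes follow by a standard conditioning argument. Generate a sample from $Q^N$ by drawing each point from $P$ with probability $n_T/N$ and from $D$ otherwise. The number of draws from $P$ is binomial with mode $n_T$, so it equals $n_T$ with probability at least $1/(N+1)$. Given this, the sample has law $P^{n_T}\otimes D^{n_S}$ up to order, and $B$ does not depend on the order. Thus $\mathbb P(B)$ grows by a factor of at most $N+1$, and it suffices to use $\delta/(N+1)$ in place of $\delta$. This at most doubles $A(N,\delta)$, because $\log(N+1)\le d\log(2eN/d)$ for $1\le d\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:server}]
Put $\varepsilon_0=\varepsilon_P(h_Q^*)$. Apply Lemma~\ref{lem:main} to $T$ with $\mu=P$, $h_0=h_Q^*$, $(a,b)=(3\alpha_P,\beta_P)$ and
\[
t=\max\big\{\varepsilon_0,\ (15\alpha_PA(n_T,\delta))^{1/(2-\beta_P)}\big\}.
\]
If $\Delta=\Delta(h)\ge t$, then $\varepsilon_0\le\Delta$ and $\varepsilon_P(h)=\Delta+\varepsilon_0\le2\Delta$. Hence
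\[
P(h\ne h_0)\le P(h\ne h_P^*)+P(h_0\ne h_P^*)\le\alpha_P\big((2\Delta)^b+\Delta^b\big)\le a\Delta^b,
\]
so $h$ is bad. Outside $B$, every $h$ with $\hat\cR_T(h)\le\hat\cR_T(h_0)$ therefore has $\varepsilon_P(h)<\varepsilon_0+t$.
\end{proof}

\subsection{Discussions}\label{app:disc}

Nothing above depends on the analysis of the SAFARI training algorithm in~\cite{Y}. We make no claim about its strongly convex bound (their Theorem~5). Its non-convex bound (their Theorem~4) does not hold as printed, as the following example in their notation shows.

Take $F_1(x)=(x-1)^2/2$ and $F_2(x)=(x+1)^2/2$, with exact gradients and only client~1 participating. Then $\nabla F(x)=x$ and $L=\sigma_G=1$. Let $K=1$, $x_0=1$, $\eta_s=1/100$, $\eta_c=1/50$, $q=1/6$ and $R=10^4$. The iterates stay in $[0,1]$ and equal $1$ until the first server round. So $G_1=1$ and $G_2\in[0,1]$ on every run for which these maxima are defined, and the stated conditions on $\eta_c$ and $q$ hold. However,
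\[
\E x_{r+1}=\E x_r+(2-7\,\E x_r)/600,
\]
so $\E x_r\ge2/7$ for all $r$. The average of $\E|\nabla F(x_r)|^2$ is thus at least $4/49>0.08$, while the claimed upper bound is $0.01+0.008=0.018$.

\end{document}
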